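# TRUSTWORTHY CAUSAL DISCOVERY WITH LATENT VARIABLES FROM FINITE SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal discovery with latent variables rests on structural assumptions, such as the existence of pure children, that the user cannot inspect. A recent algorithm detects the failure of its own assumption, but only with infinite data and only if the unknown graph meets further structural conditions. We show that in linear non-Gaussian acyclic models, every discovery algorithm can be given such protection from finite samples. The algorithm is run on a slightly blurred sample, and its proposal is checked on a polynomially larger one in polynomial time. For every true graph, with any number of latent variables, a wrong graph is returned with probability at most $\delta$, provided that moments and effects are bounded and the parameters have bounded densities. A correct, well-conditioned proposal is accepted. For the pure children assumption, this yields a trustworthy algorithm with polynomial time and sample complexity. We also prove two limits: a false graph can fit the data to exponential accuracy, and certifying an equivalence class can require exponentially many samples.

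## 1 INTRODUCTION

Linearity and non-Gaussianity make it possible to recover latent variables and their causal relations from observational data. Adams et al. (2021) characterized the identifiable graphs. Practical methods require more, typically that latent variables have pure children (Cai et al., 2019; Xie et al., 2020; Jin et al., 2024). When this requirement fails, they usually return a graph anyway.

The paper *Efficient and Trustworthy Causal Discovery with Latent Variables and Complex Relations* (henceforth ETCD) proposed a remedy. It calls an algorithm *trustworthy* if it raises an error instead of returning a wrong graph, and it proves this property for one algorithm. Its Theorem 13 assumes infinite data and rank faithfulness. It also assumes that the true graph satisfies the identifiability conditions of Adams et al. and contains no "pathological variable". Thus one unverified structural assumption is replaced by others, and a finite data set receives no guarantee.

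We ask whether a finite sample can show that a discovered graph is the true one. There are two obstacles. First, the truth may contain arbitrarily many latent variables, and remote ones have exponentially small effects. Second, among exponentially many candidate graphs, a false one may fit almost perfectly by coincidence. Ordinary validation on fresh data does not expose it, because the coincidence lies in the parameters, which the fresh data share.

We overcome both obstacles when the parameters are not fine-tuned. For the first, we show that if any latent variable is missed, then some missed variable has a detectable effect. For the second, we limit the precision with which the learner sees the parameters. It then cannot aim at a coincidence narrow enough to survive a much more precise check.

Our contributions are as follows.

- We make any learner trustworthy at finite sample size with polynomial overhead, whatever structural assumption it uses (Thm. 3). Identifiability of the true graph is not assumed, and its size is not bounded.
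- We show that every identifiable graph can be certified (Thm. 4), and that graphs with pure children can be both found and certified at polynomial cost (Thm. 5).
- We prove that goodness of fit alone does not suffice, and that the polynomial guarantee cannot extend to equivalence classes (Thm. 6).

Related works are discussed in App. A, and proofs are given in App. B.

## 2 PRELIMINARY

Let $\mathcal G$ be a finite directed acyclic graph (DAG) on $\mathbf V=\mathbf O\cup\mathbf L$, with $p$ observed vertices $\mathbf O$ and latent vertices $\mathbf L$. Graphs are identified up to renaming of latent vertices. Every latent vertex has at least two children. This is the standard normalization, since any other latent vertex can be absorbed without changing the observed distribution (see Dai et al., 2026).

Write $\mathrm{Fam}(v)=\{v\}\cup\mathrm{Ch}(v)$. For each DAG we fix a *bottom-up order*, in which children precede their parents. The variables follow

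$$X_v=\sum_{u\in \mathrm{Pa}(v)}a_{vu}X_u+\epsilon_v$$

with independent noises. Put $A=(a_{vu})$, $B=I-A$ and $M=B^{-1}$. The *signature* $m_v\in\mathbb R^p$ is column $v$ of $M$ restricted to the observed rows, and $\bar m_v=m_v/\|m_v\|$. With $e_v$ denoting a coordinate vector, $M=I+MA$ gives

$$m_v=\mathbb 1[v\in\mathbf O]\,e_v+\sum_{c\in\mathrm{Ch}(v)}a_{cv}m_c.\tag{1}$$

Fix an integer $r\ge2$; for pure children, $r=3$ suffices. Noises have finite moments of order $4r$, and $\kappa_v$ is the $2r$-th cumulant of $\epsilon_v$. The $2r$-th cumulant tensor of $X_{\mathbf O}$, viewed as a symmetric $p^r\times p^r$ matrix, is

$$T=\sum_{v\in\mathbf V}\kappa_v\,m_v^{\otimes r}(m_v^{\otimes r})^\top.\tag{2}$$

The graph is fixed and arbitrary. The parameters $\theta$, meaning the weights and the noise laws, are drawn once from an unknown prior. The samples are then i.i.d. given $\theta$.

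**Assumption 1.** *($\rho$-smooth prior) (i) Each edge weight has conditional density at most $\rho$ given the other weights and the noise laws. (ii) Each $\kappa_v$ has conditional density at most $\rho$ given the weights and the other $\kappa_u$.*

*Example.* Draw the weights independently and uniformly from $[-2,-0.5]\cup[0.5,2]$, and take logistic noises with independent scales uniform on $[1,2]$.

*Remark.* Asmp. 1 replaces faithfulness and quantifies non-Gaussianity. Some such condition is needed, since no finite sample excludes an arbitrarily weak edge.

**Definition 1.** *(Boundedness) For $K\ge1$, $\theta$ is $K$-bounded if all entries of $A$ and $M$ have modulus at most $K$ and $\mathbb E|X_v|^{4r}\le K^{4r}$ for all $v$.*

**Definition 2.** *(Trustworthiness) Fix $r,\rho,K$. A procedure that returns a graph or raises an error is $\delta$-trustworthy if, for every $\mathcal G$ and every $\rho$-smooth prior,*

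$$\Pr(\theta\text{ is }K\text{-bounded and a graph other than }\mathcal G\text{ is returned})\le\delta .$$

Matrix norms are operator norms. We write $\sin(x,y)$ for the sine of the angle between two lines, which is a metric on lines. We also put $s_{\min}(x_1,\dots,x_k)=\min_{\|c\|=1}\|\sum_i c_ix_i\|$.

## 3 TRUSTWORTHY CAUSAL DISCOVERY WITH ANY LEARNER

A *learner* is any randomized map from $N_0$ points of $\mathbb R^p$ to a DAG $\hat{\mathcal G}$ with observed vertices $\mathbf O$. We feed it *blurred* samples $X_{\mathbf O}+\sigma g$, where each $g$ is a fresh standard Gaussian vector that the learner does not see.

Choose a tolerance $\gamma\in(0,1]$ and put

$$Q=\max\{2,p,K,\rho,N_0,1/\sigma,1/\gamma,1/\delta\},\qquad \mu=Q^{-C},\qquad \eta=\mu^{4r+11}.$$

Here $C$ is a sufficiently large constant depending only on $r$. We write $x\lesssim y$ if $x\le Q^cy$ for some $c$ that depends on $r$ but not on $C$. Thus $x\lesssim\mu^{t}$ implies $x<\mu^{t'}$ for any fixed $t'<t$.

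### 3.1 Stage 1: Certifying Latent Variables

**§ High-level Overview.** We estimate $T$ and look for a well-conditioned decomposition of it. We then show that any such decomposition accounts for every variable of the true model.

**Definition 3.** *(Admissible decomposition) A list $(\lambda_j,b_j)_{j\le n}$ of scalars and unit vectors is $\gamma$-admissible if all $|\lambda_j|\ge\gamma$ and $s_{\min}(b_1^{\otimes(r-1)},\dots,b_n^{\otimes(r-1)})\ge\gamma$. Its matrix is $S=\sum_j\lambda_jb_j^{\otimes r}(b_j^{\otimes r})^\top$.*

**Theorem 1.** *Under Asmp. 1, outside a set of parameters of probability $\lesssim\sqrt\mu$, the following holds for every $K$-bounded $\theta$. For every $\gamma$-admissible decomposition with $\|T-S\|\le2\eta$, there is a bijection $\pi:\{1,\dots,n\}\to\mathbf V$ such that*

$$\|m_{\pi(j)}\|\ge\mu\quad\text{and}\quad\sin(m_{\pi(j)},b_j)\le\mu^4\qquad\text{for all }j.$$

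*Remark.* Robust uniqueness theorems for tensors compare decompositions of bounded length. The sum in Eq. (2) may have any number of terms, which may be tiny, nearly parallel or nearly cancelling.

*Intuition.* Consider the first unexplained vertex in bottom-up order. Its children are all explained, so by Eq. (1) its signature is not very small and points in a new direction. Its cumulant is random, so the other terms are unlikely to cancel it.

### 3.2 Stage 2: Certifying Causal Relations

**§ High-level Overview.** We attach the vectors from stage 1 to the vertices of $\hat{\mathcal G}$ and test Eq. (1) at each vertex.

**§ Assignment.** Visit the vertices $j$ of $\hat{\mathcal G}$ in bottom-up order. Let $F_j$ be the list of vectors assigned to the children of $j$, together with $e_j$ if $j$ is observed. Assign to $j$ an unused vector $b$ minimizing $s_{\min}(F_j,b)$, and rename it $b_j$.

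**Definition 4.** *(Family tests) Vertex $j$ of $\hat{\mathcal G}$ passes if*

- *(T1) $s_{\min}(F_j,b_j)\le\mu^4$;*
- *(T2) $s_{\min}(F_j)\ge\gamma$, and $s_{\min}(F_j,b_i)\ge\gamma$ for every $i$ outside the family of $j$;*
- *(T3) $s_{\min}(F_j\setminus\{f\},b_j)\ge\gamma$ for every $f\in F_j$.*

*Example.* Suppose a latent vertex has two observed leaves as its only children. Then (T1) places its signature in their coordinate plane. (T2) keeps all further signatures out of that plane, and (T3) keeps its signature away from both axes.

**Theorem 2.** *Under Asmp. 1, for any learner, the following event has probability $\lesssim\mu$: $\theta$ is $K$-bounded, the vectors $b_j$ admit a bijection as in Thm. 1, all vertices pass, and $\hat{\mathcal G}\ne\mathcal G$.*

*Intuition.* A false proposal passes only if some true weight lies in a very short interval, whose position depends on the proposal. Blurring prevents the learner from locating the weight precisely enough to aim at it. No union bound over graphs is needed.

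### 3.3 Summary

> **Algorithm 1: Certified discovery**
>
> 1. Run the learner on $N_0$ blurred samples to obtain $\hat{\mathcal G}$, with $n$ vertices. Raise an error if $n>p^{r-1}$ or some latent vertex has fewer than two children.
> 2. Compute the empirical cumulant matrix $\hat T$ from $\lceil\eta^{-5}\rceil$ further samples.
> 3. Decompose $\hat T$ into $n$ terms (App. B.1), making $\lceil\log_2(4/\delta)\rceil$ attempts. Keep a $\gamma$-admissible result with $\|\hat T-S\|\le\eta$. Raise an error if there is none.
> 4. Assign the vectors to vertices. Return $\hat{\mathcal G}$ if every vertex passes, and raise an error otherwise.

**Definition 5.** *(Margin) The margin of a model is the largest $\gamma$ such that $(\kappa_v\|m_v\|^{2r},\bar m_v)_{v\in\mathbf V}$ is $\gamma$-admissible and $\mathcal G$ satisfies (T2) and (T3) with $b_v=\bar m_v$. It is zero if there is no such $\gamma>0$.*

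**Theorem 3.** *For every learner, Alg. 1 has the following properties.*

1. *It is $\delta$-trustworthy.*
2. *On any $K$-bounded model of margin at least $2\gamma$, it returns $\mathcal G$ with probability at least $\Pr(\hat{\mathcal G}=\mathcal G)-\delta$.*
3. *It uses $Q^{O_r(1)}$ samples and arithmetic operations, besides one call to the learner.*

*Remark.* Part 1 makes no assumption on the margin or on the quality of the learner.

The blur costs the learner little.

**Proposition 1.** *Suppose $\theta$ is $K$-bounded and every noise satisfies $\mathrm{TV}(\epsilon_v+t,\epsilon_v)\le J|t|^\alpha$ for all $t$, where $0<\alpha\le1$. Then the laws of $N_0$ blurred and $N_0$ clean samples differ in total variation by at most $N_0|\mathbf V|J(\sigma K\sqrt p)^\alpha$.*

Consequently, fix $r$ and $\alpha$, and consider any class of models for which $K$, $J$ and the inverse margin are polynomial in $p$. **If the class can be learned efficiently under the promise that the truth belongs to it, then it can be learned efficiently and trustworthily without that promise.**

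## 4 REACH AND LIMITS OF CERTIFICATION

### 4.1 Identifiable Graphs

A *bottleneck* from one vertex set to another is a set meeting every directed path between them, including paths of length zero. Adams et al. (2021) characterize identifiability by two conditions:

- (I1) There is no latent $u$ and $v\ne u$ with $\mathrm{Ch}(u)\subseteq\mathrm{Fam}(v)$.
- (I2) For every $v$, $\mathrm{Ch}(v)$ is the unique smallest bottleneck from $\mathrm{Ch}(v)$ to $\mathbf O$.

**Theorem 4.** *If $\mathcal G$ satisfies (I1) and (I2), and $r\ge|\mathbf V|$, then the margin is positive for almost all weights and cumulants.*

*Remark.* Every identifiable graph can therefore be certified from finite data. ETCD needs (I1) and (I2) to avoid wrong answers. Here they are used only to guarantee that an answer is given.

### 4.2 Pure Children

Call $c$ a *pure child* of $v$ if $v$ is its only parent. Unlike ETCD, we place no condition on the descendants of $c$. A *pure path* starts at a latent vertex, moves only to pure children, and stops at its first observed vertex.

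**Assumption 2.** *Every latent vertex has at least two pure children, and starts a pure path whose product of weights has modulus at least $1/K$.*

**Theorem 5.** *For $r=3$, there is a $\delta$-trustworthy procedure using $\mathrm{poly}(p,K,\rho,1/\delta)$ samples and operations such that, for every $\mathcal G$ and every $\rho$-smooth prior,*

$$\Pr(\theta\text{ is }K\text{-bounded, Asmp. 2 holds, and }\mathcal G\text{ is not returned})\le\delta .$$

*Remark.* Edges between observed variables, edges from observed to latent variables, and triangles are all allowed. One may also reject proposals that lack the required pure children. The procedure then raises an error on graphs that lack them, up to the same failure probability.

### 4.3 Limits

Let $\mathcal G_k$ have observed vertices $H,Y,P_1,\dots,P_k$ and latent vertices $L_1,\dots,L_k$. Its edges are $L_i\to P_i$, $L_i\to Y$ and $H\to P_i$ for all $i$, and $H\to Y$. Two graphs are *equivalent* if they generate the same set of observed distributions with non-Gaussian noises.

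**Theorem 6.** *Let $r=3$. There are absolute constants $c,C_0,\rho,K_0>0$ and $\rho$-smooth priors $\Pi_k$ on $\mathcal G_k$ such that the following hold, with $k$ sufficiently large.*

1. *Take $K=K_0$, and two independent logistic variables with independent scales uniform on $[1,2]$. A $\delta$-trustworthy procedure that returns their empty graph with probability at least $1/2$ needs at least $c/\delta^2$ samples.*
2. *With probability at least $0.9$ under $\Pi_k$, some model on a graph not equivalent to $\mathcal G_k$ has margin at least $k^{-C_0}$, and its observed law and cumulant matrix are within $e^{-ck}$ of the true ones.*
3. *Take $K=k^3$. Suppose a procedure uses at most $e^{ck}$ samples and either declares "the true graph is equivalent to $\mathcal G_k$" or raises an error. If false declarations have probability at most $\delta$ in the sense of Def. 2, then under $\Pi_k$ it makes the declaration with probability at most $0.1+C_0\delta$.*

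*Remark.* Part 2 shows that the learner's precision must be limited: a learner that knew $\theta$ could pass every test of Alg. 1 with a false graph. In part 3 the assumed class is a single equivalence class, so learning under the promise takes no samples, while certification takes exponentially many.

## 5 CONCLUSION

Trustworthiness need not be proved separately for each algorithm and each structural assumption. One check, with polynomial overhead, protects any learner against all acyclic latent structures at finite sample size.

**Limitations.** Our guarantee averages over a smooth prior and requires known bounds $\rho$ and $K$, whereas the asymptotic guarantee of ETCD holds at each faithful parameter value. Linearity and acyclicity are assumed. For general identifiable graphs, the required order $r$ and the inverse margin may be large. We have not optimized the polynomial exponents and make no claim about practical sample sizes.

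## REFERENCES

- J. Adams, N. Hansen, K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.
- Anonymous (ETCD). Efficient and trustworthy causal discovery with latent variables and complex relations. Double-blind review version.
- A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014. arXiv:1311.3651.
- T. Brylawski. An affine representation for transversal geometries. *Studies in Applied Mathematics*, 1975.
- R. Cai, F. Xie, C. Glymour, Z. Hao, K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.
- H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
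- J. Eriksson, V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.
- K. Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*, 2021.
- N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.
- P. Gradu, T. Zrnic, Y. Wang, M. I. Jordan. Valid inference after causal discovery. arXiv:2208.05949, 2022.
- E. Jahn, V. Chandrasekaran, F. Eberhardt, L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.
- S. Jin et al. Structural estimation of partially observed linear non-Gaussian acyclic model: A practical approach with identifiability. *ICLR*, 2024.
- G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.
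- J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.
- R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.
- D. Schkoda, M. Drton. Goodness-of-fit tests for linear non-Gaussian structural equation models. *Biometrika*, 2025.
- B. Simon, T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Communications on Pure and Applied Mathematics*, 1986.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.
- F. Xie et al. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

## A RELATED WORKS

ETCD is the closest work and the origin of our question. Adams et al. (2021) and Dai et al. (2026) recover latent structure without pure children from exact ranks of the mixing matrix. Their recovery theorems do not bound the probability of a wrong answer at a given sample size. Schkoda & Drton (2025) test goodness of fit, which controls false rejection of a model class, whereas we control false acceptance of a graph. Jahn et al. (2026) control false discoveries in finite samples for Gaussian models without latent variables.

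Robins et al. (2003) and Genin (2021) prove worst-case impossibility results, and Uhler et al. (2013) show that strong faithfulness often fails for random weights. We instead randomize the parameters, as in smoothed analysis (Spielman & Teng, 2004), and need to exclude only polynomially many bad events. The combination of soundness and completeness in Thm. 3 parallels testable learning (Rubinfeld & Vasilyan, 2023).

Several tools are borrowed. Robust tensor decomposition is due to Goyal et al. (2014) and Bhaskara et al. (2014). Spectral averaging comes from the theory of random operators (Simon & Wolff, 1986). The exact form of the family tests is related to the recovery argument of Adams et al. and to the description of cyclic flats in transversal matroids (Brylawski, 1975). Thm. 6 exploits the density of random subset sums (Lueker, 1998).

Adding noise to limit adaptivity follows Dwork et al. (2015). Gradu et al. (2022) use that idea to correct confidence intervals after graph selection. There the noise limits dependence on the sample. Here it limits dependence on the parameters, which allows the selected graph itself to be certified.

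## B PROOF

### B.1 Important Lemmas

**Robust Decomposition Theorem** (Bhaskara et al., 2014, Thm. 2.3). Consider a tensor $\sum_{j\le n}u_j\otimes v_j\otimes w_j$. Suppose the dimensions, the norms of the factors, and the condition numbers of $[u_j]$ and $[v_j]$ are at most $R$, and $\sin(w_i,w_j)\ge1/R$ for $i\ne j$. Given the tensor with entrywise error $\zeta/\mathrm{poly}(R)$, a randomized polynomial-time algorithm returns every rank-one term to within $\zeta$, with probability at least $1/2$.

Alg. 1 applies this theorem with the $2r$ modes grouped as $(r-1,r-1,2)$. For each returned term, $b_j$ is the top left singular vector of its $p\times p^{2r-1}$ flattening, and $\lambda_j$ is its inner product with $b_j^{\otimes 2r}$.

**Lemma 1.** *For a $\gamma$-admissible decomposition, let $U=\mathrm{span}\{b_j^{\otimes r}\}$.*

1. *$n\le p^{r-1}$, and $\sin(b_i,b_j)\ge\gamma/r$ for $i\ne j$.*
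2. *$S$ has range $U$ and exactly $n$ nonzero eigenvalues, each of modulus at least $\gamma^3$.*
3. *Every unit vector $x$ satisfies $\min_j\sin(x,b_j)\le2\sqrt n\,\gamma^{-1}\,\mathrm{dist}(x^{\otimes r},U)$.*
4. *If $(\lambda_i',b_i')$ is also $\gamma$-admissible, with matrix $S'$, then $\min_i\sin(b_j,b_i')\lesssim\|S-S'\|$ for every $j$.*

*Proof.* (1) The bound on $n$ is a dimension count. Choose signs so that $\langle b_i,b_j\rangle\ge0$. Then

$$\sqrt2\gamma\le\|b_i^{\otimes(r-1)}-b_j^{\otimes(r-1)}\|\le r\|b_i-b_j\|\le\sqrt2\,r\sin(b_i,b_j).$$

(2) Applying admissibility to each coordinate gives, for any vectors $y_j$,

$$\Big\|\sum_jb_j^{\otimes(r-1)}\otimes y_j\Big\|^2\ge\gamma^2\sum_j\|y_j\|^2.\tag{3}$$

Hence $Z=[b_j^{\otimes r}]$ has least singular value at least $\gamma$. Now use $S=Z\,\mathrm{diag}(\lambda)Z^\top$.

(3) Let $t=\mathrm{dist}(x^{\otimes r},U)$. The claim is trivial for $t>1/2$. Otherwise write $x^{\otimes r}=\sum_jc_jb_j^{\otimes r}+E$ with $\|E\|=t$, so that $\sum_jc_j^2\ge1/(4n)$. Project the last tensor factor onto $x^\perp$. Eq. (3) gives $\gamma^2\sum_jc_j^2\sin^2(x,b_j)\le t^2$, and the claim follows.

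(4) By (2), $b_j^{\otimes r}=Sy$ with $\|y\|\le\gamma^{-3}$. Its distance from the range of $S'$ is therefore at most $\gamma^{-3}\|S-S'\|$. Apply (3). □

**Lemma 2.** *(1) For a subspace $W$ and vectors $x\notin W$ and $y$, the set $\{a:\mathrm{dist}(ax+y,W)\le t\}$ has length at most $2t/\mathrm{dist}(x,W)$.*

*(2) (Spectral averaging) Let $T_0$ be symmetric, and let $P_\kappa$ be the spectral projector of $T_0+\kappa zz^\top$ for an interval $I$. Then $\int_{\mathbb R}\|P_\kappa z\|^2d\kappa\le|I|$.*

*Proof.* (1) Project onto $W^\perp$ and use the triangle inequality.

(2) The ordered eigenvalues $\ell_i(\kappa)$ are Lipschitz and nondecreasing. First-order perturbation theory gives $\|P_\kappa z\|^2=\sum_i\ell_i'(\kappa)\mathbb 1[\ell_i(\kappa)\in I]$ for almost every $\kappa$. The integral thus equals $\sum_i|I\cap\ell_i(\mathbb R)|$. By interlacing, the ranges $\ell_i(\mathbb R)$ have disjoint interiors. □

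**Lemma 3.** *Let $a$ have density at most $\rho$. Given $a$, let $G$ have law $\nu_a$, where $\mathrm{TV}(\nu_a,\nu_{a'})\le\Lambda|a-a'|$. If every set $I(G)\subset\mathbb R$ has measure at most $w$, then for every $\Delta>0$,*

$$\Pr(|a|\le K,\ a\in I(G))\le\Lambda\Delta+(2K/\Delta+1)\rho w .$$

*Proof.* Split $[-K,K]$ into at most $2K/\Delta+1$ cells of length at most $\Delta$. In each cell, replace $\nu_a$ by the law at the midpoint. This changes the total probability by at most $\Lambda\Delta$. Within a cell, $G$ is now independent of $a$, so the cell contributes at most $\rho w$. □

### B.2 Proof of theoretical results in Sec. 3

**Proof of Theorem 1.** Let $D$ consist of the first $\min(|\mathbf V|,p^{r-1}+1)$ vertices of $\mathcal G$ in bottom-up order. We define two bad events for each $v\in D$. Both depend on $\theta$ alone.

*First bad event.* Let $P$ be the spectral projector of $T$ for $[-2\eta,2\eta]$. The event is

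$$\|Pm_v^{\otimes r}\|^2>\eta/\mu .$$

Condition on the weights and the other cumulants. Lem. 2(2) and Markov's inequality bound its probability by $4\rho\mu$.

*Second bad event.* This concerns latent $v$ only. Let $T^v$ be the cumulant matrix after the outgoing edges of $v$ are deleted. Fix a dense sequence of $\gamma$-admissible decompositions. Call its first member with $\|S'-T^v\|<\mu^{3/4}$ the *reference decomposition*, if such a member exists.

Let $\mathcal L_v$ consist of the lines of the reference decomposition and the lines of the nonzero signatures of vertices preceding $v$. There are $\lesssim1$ such lines, and none depends on the outgoing weights of $v$.

Fix two children $c,c'$ of $v$. The event is that

$$\|m_c\|,\|m_{c'}\|\ge\mu,\qquad\sin(m_c,m_{c'})\ge\frac{\gamma}{2r},\qquad \mathrm{dist}(m_v,\ell)\le\mu^{3/2}\ \text{ for some }\ell\in\mathcal L_v .$$

Under the first two conditions, each line is at distance at least $\mu\gamma/(4r)$ from $m_c$ or from $m_{c'}$. By Eq. (1) and Lem. 2(1), applied to the corresponding weight, the event has probability $\lesssim\sqrt\mu$.

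The union of all bad events therefore has probability $\lesssim\sqrt\mu$. Assume that none occurs, that $\theta$ is $K$-bounded, and that $S$ is as in the theorem.

By Weyl's inequality and Lem. 1(2), exactly $n$ eigenvalues of $T$ lie outside $[-2\eta,2\eta]$, and each has modulus at least $\gamma^3/2$. Thus any $y$ in the range of $I-P$ equals $Tx$ with $\|x\|\le2\gamma^{-3}\|y\|$. Comparing $Tx$ with $Sx$ gives $\mathrm{dist}(y,U)\le4\eta\gamma^{-3}\|y\|$. For $v\in D$ with $\|m_v\|\ge\mu^2$, it follows that

$$\mathrm{dist}(\bar m_v^{\otimes r},U)\le\sqrt{\eta/\mu}\;\mu^{-2r}+4\eta\gamma^{-3}\lesssim\mu^5 .$$

By Lem. 1(3), every such $v$ satisfies

$$\sin(m_v,b_j)\le\mu^4\quad\text{for some }j.\tag{4}$$

We prove by induction along $D$ that $\|m_v\|\ge\mu$ and that different vertices satisfy Eq. (4) with different indices $j$.

*Step 1: $m_v$ occupies a new direction.* If $v$ is observed, its own coordinate is $1$ in $m_v$ and $0$ in every earlier signature. If $v$ is latent, the induction hypothesis and Lem. 1(1) give the first two conditions of the second bad event, so the third fails.

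In either case, $m_v$ has norm greater than $\mu^{3/2}$ and is farther than $\mu^{3/2}$ from the line of every earlier signature. So Eq. (4) holds for some $j$. If an earlier vertex $u$ had the same index, then $\mathrm{dist}(m_v,\mathbb Rm_u)\le2\mu^4\|m_v\|\lesssim\mu^4$, a contradiction.

*Step 2: $\|m_v\|\ge\mu$.* This is clear for observed $v$. Suppose $v$ is latent and $\|m_v\|<\mu$. Deleting its outgoing edges changes the observed vector to $X_{\mathbf O}-m_vX_v$. Joint cumulants are multilinear, and by Hölder's inequality they are bounded by a constant times the product of the $L^{2r}$ norms. Hence $\|T-T^v\|\lesssim\mu$.

It follows that the reference decomposition exists and that $\|S-S'\|\lesssim\mu^{3/4}$. By Eq. (4) and Lem. 1(4), some reference line $\ell$ has $\sin(m_v,\ell)\lesssim\mu^{3/4}$. Then $\mathrm{dist}(m_v,\ell)\lesssim\mu^{7/4}$, so the second bad event occurs. This contradiction completes the induction.

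We have injected $D$ into a set of size $n\le p^{r-1}$. Therefore $D=\mathbf V$ and $|\mathbf V|\le n$. Finally, $|\mathbf V|\ge\mathrm{rank}\,T\ge n$. □

**Proof of Theorem 2.** We may assume $|\mathbf V|\le p^{r-1}$. On the stated event, regard $\pi$ as a bijection from the vertices of $\hat{\mathcal G}$ to $\mathbf V$. Replace each $b_j$ by $\bar m_{\pi(j)}$, and let $F_j^*$ be the resulting lists. Then (T2) and (T3) hold with $\gamma/2$ in place of $\gamma$. Together with (T1), this gives

$$\mathrm{dist}(m_{\pi(j)},\mathrm{span}\,F_j^*)\lesssim\mu^4.\tag{5}$$

Write $\widehat{\mathrm{Ch}}$ for children in $\hat{\mathcal G}$. Call $j$ *correct* if two conditions hold:

- $\pi(\widehat{\mathrm{Ch}}(j))=\mathrm{Ch}(\pi(j))$;
- $j$ and $\pi(j)$ are both latent, or are the same observed vertex.

Since $\hat{\mathcal G}\ne\mathcal G$, there is a first incorrect vertex $j$ in bottom-up order. Put $v=\pi(j)$ and $W=\mathrm{span}\,F_j^*$. The images of the earlier vertices are closed under taking children in $\mathcal G$. So none of them is $v$ or an ancestor of $v$.

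*Step 1: $v$ has a child outside $\pi(\widehat{\mathrm{Ch}}(j))$.* Suppose not. If $v$ is observed, then $j=v$: otherwise $W$ vanishes in coordinate $v$, contradicting Eq. (5). Whether $v$ is observed or latent, Eq. (1) now expresses $m_v$ through members of $F_j^*$. By (T3) it uses every member. Hence $j$ is correct, a contradiction.

For such a child $c$, (T2) and Eq. (5) give

$$\mathrm{dist}(m_c,W)\ge\gamma\mu/2,\qquad\mathrm{dist}(m_v,W)\le\mu^3.\tag{6}$$

*Step 2: $W$ can be described without $\pi$.* Define a partial map $\tau$ from the two graphs alone, in bottom-up order. It fixes observed vertices. It sends a latent $i$ to the first latent vertex of $\mathcal G$ whose child set is $\tau(\widehat{\mathrm{Ch}}(i))$, if there is one.

If a latent $i$ is correct, no other latent vertex has the same children as $\pi(i)$. Its signature would otherwise lie in $\mathrm{span}\,F_i^*$, violating (T2). By induction, $\tau=\pi$ on all vertices preceding $j$. Thus $W$ is spanned by the signatures of $\tau(\widehat{\mathrm{Ch}}(j))$, together with $e_j$ if $j$ is observed.

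*Step 3: the learner is unlikely to achieve Eq. (6).* Fix an edge $v\to c$ of $\mathcal G$ and a position $q\le p^{r-1}$. Condition on all parameters except $a=a_{cv}$. Neither $m_c$ nor $X_v$ depends on $a$, so we may assume $\|m_c\|\le K\sqrt p$ and $\mathbb EX_v^2\le K^2$.

For any proposal $G$, build $W$ for its $q$-th vertex by the rule of Step 2, and let $I(G)$ be the set of $a$ satisfying Eq. (6). Set $I(G)=\emptyset$ if the rule is undefined, or if it uses the signature of $v$ or of an ancestor of $v$. In all remaining cases $W$ does not depend on $a$. Lem. 2(1) therefore gives $|I(G)|\lesssim\mu^2$.

With the noises held fixed, changing $a$ to $a'$ shifts each observation by $(a'-a)m_cX_v$. Two Gaussians with covariance $\sigma^2I$ differ in total variation by at most the distance between their means divided by $\sigma$. Averaging over the noises, the law $\nu_a$ of the proposal satisfies

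$$\mathrm{TV}(\nu_a,\nu_{a'})\le K^2\sqrt{pN_0}\,|a-a'|/\sigma\lesssim|a-a'| .$$

Lem. 3 with $\Delta=\mu$ gives $\Pr(|a|\le K,\ a\in I(\hat{\mathcal G}))\lesssim\mu$. Summing over the $\lesssim1$ choices of edge and position finishes the proof. □

**Proof of Theorem 3.** Each entry of $T$ is a fixed polynomial in moments of order at most $2r$. For $K$-bounded $\theta$, Chebyshev's inequality and a union bound give $\|\hat T-T\|\lesssim\eta^{5/2}$ with probability at least $1-\delta/4$. Work on this event.

(1) Any retained decomposition has $\|T-S\|\le2\eta$. By Thms. 1 and 2, a wrong graph is returned with probability $\lesssim\sqrt\mu$. This is below $\delta/2$ for large $C$.

(2) Suppose $\hat{\mathcal G}=\mathcal G$. The true decomposition is $2\gamma$-admissible, and its coefficients are $\lesssim1$ by boundedness. So the Robust Decomposition Theorem applies. With probability at least $1-\delta/4$, some attempt has error $\lesssim\eta^{5/2}$ and meets the requirements of line 3.

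By Lem. 1(1,4), the vectors of any retained decomposition match the true unit signatures bijectively, with sines $\lesssim\eta$. Proceed in bottom-up order. The correct vector for $j$ has $s_{\min}(F_j,b)\lesssim\eta$ by Eq. (1), while every other unused vector has value at least $\gamma$. The assignment is therefore correct, and all tests pass.

(3) Besides estimating and decomposing $\hat T$, the algorithm computes $O(n^2)$ least singular values, where $n\le p^{r-1}$. □

**Proof of Proposition 1.** Extend $g$ by zeros on $\mathbf L$ and put $x=Bg$. Since $Mx=g$, the blurred observation is generated by the noises $\epsilon+\sigma x$. Given $g$, the total variation for one sample is at most $J\sum_v|\sigma x_v|^\alpha$. Now use $\mathbb Ex_v^2\le pK^2$, Jensen's inequality, and subadditivity over samples. □

### B.3 Proof of theoretical results in Sec. 4

**Proof of Theorem 4.** For almost all weights, the rank of each submatrix of $M$ equals the size of a smallest bottleneck from its column set to its row set. This is the path-rank formula (see Dai et al., 2026, Sec. 3.1).

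Fix $j$ and form $F_j$ from the true signatures. By (I2), the signatures of the children of $j$ are independent. If $j$ is observed, they vanish in coordinate $j$. So $F_j$ is independent.

Suppose $m_i\in\mathrm{span}\,F_j$ with $i\notin\mathrm{Fam}(j)$. Then there is a bottleneck of size $|\mathrm{Ch}(j)|$ from $\mathrm{Ch}(j)\cup\{i\}$ to $\mathbf O\setminus\{j\}$. No child of $j$ reaches $j$, so by (I2) this bottleneck is $\mathrm{Ch}(j)$. Hence every path from $i$ to $\mathbf O\setminus\{j\}$ meets $\mathrm{Ch}(j)$.

Take the first vertex outside $\mathrm{Fam}(j)$ with this property, in bottom-up order. It is latent. Any child of it outside $\mathrm{Fam}(j)$ would have the same property, so all its children lie in $\mathrm{Fam}(j)$. This contradicts (I1).

The quantities in (T2) are therefore positive. So are those in (T3), because all coefficients in Eq. (1) are nonzero.

Of any two distinct vertices, one lies outside the family of the other, so their signatures are not parallel. For each $v$, some product of $r-1\ge|\mathbf V|-1$ linear forms thus vanishes at every signature except $m_v$. Hence the $(r-1)$-th tensor powers are independent. Finally, $\kappa_v\ne0$ almost everywhere. □

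**Proof of Theorem 5.** In this proof, $\lesssim$ hides fixed powers of $Q_0=\max\{2,p,K,\rho,1/\delta\}$. We bound the margin below and construct a polynomial learner. Thm. 3, applied with $\delta/2$ and $\sigma=1$, then gives the result.

Under Asmp. 2, pure children of different vertices are distinct. So $2|\mathbf L|\le|\mathbf V|$, and $|\mathbf V|\le2p$. Outside an event of probability $\delta/4$, all of the following have modulus $\gtrsim1$:

- every edge weight and every $\kappa_v$;
- $M_{cv}$ for every edge $v\to c$;
- every $2\times2$ minor of $B$ with four nonzero entries.

Indeed, each is affine in one smooth parameter, with slope $\pm1$ or $\pm$ another weight, and a union bound applies. Assume these bounds, $K$-boundedness and Asmp. 2 from now on.

All signature norms lie between $1/K$ and $K\sqrt p$. By starting through two different pure children, each latent $u$ has two pure paths that meet only at $u$. Their endpoints $o,o'$ satisfy $|M_{ou}|,|M_{o'u}|\gtrsim1$.

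*Step 1: the tensor squares are well conditioned.* For $c\in\mathbb R^{\mathbf V}$, put $\Sigma=M\,\mathrm{diag}(c)M^\top$ and $t=\|\Sigma_{\mathbf O\mathbf O}\|$. We show $\|c\|\lesssim t$.

For $u,o,o'$ as above, the common ancestors of $o$ and $o'$ are $u$ and its ancestors. Hence $\Sigma_{oo'}=M_{ou}M_{o'u}\Sigma_{uu}$, and every diagonal entry of $\Sigma$ is $\lesssim t$ in modulus.

For a pure child $w$ of $u$, we have $c_w=\Sigma_{ww}-a_{wu}^2\Sigma_{uu}$, so $|c_w|\lesssim t$. Setting all these coefficients to zero changes $\Sigma$ by $\lesssim t$. On the remaining columns, row $u$ of $M$ equals row $o$ divided by $M_{ou}$. Thus $\|\Sigma\|\lesssim t$, and $\mathrm{diag}(c)=B\Sigma B^\top$ gives the claim.

*Step 2: the family tests are well conditioned.* Fix $j$. Let $x$ be supported on $\mathrm{Ch}(j)$ and at most one vertex $i\notin\mathrm{Fam}(j)$. Put $y=Mx$ and $t=\|y_{\mathbf O\setminus\{j\}}\|$. We show $\|x\|\lesssim t$, using this observation: if $x$ vanishes on a pure path from $u$ to $o$, except possibly at $u$, then $y_o=M_{ou}y_u$.

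First suppose that $i$ is absent or is not an ancestor of $j$. Then $y$ vanishes on $j$ and its ancestors. For any other latent $u$, both pure paths avoid $j$, so after $u$ they avoid $\mathrm{Ch}(j)$. One of them also avoids $i$ after $u$. Hence $\|y\|\lesssim t$, and $x=By$ gives the claim.

Now suppose that $i$ is an ancestor of $j$. Then $y_i=x_i$. Either $i$ is observed, or one of its two pure paths avoids $j$. In both cases $|x_i|\lesssim t$. Remove this entry of $x$ and apply the first case.

For observed $j$, a coefficient of $e_j$ is then controlled by coordinate $j$. So the quantities in (T2) are $\gtrsim1$. The same follows for (T3), because all coefficients in Eq. (1) have modulus $\gtrsim1$ and $\lesssim1$. The margin is therefore $\gtrsim1$.

*Step 3: the learner.* Gaussian blur leaves $T$ unchanged. The learner reads $|\mathbf V|$ from the eigenvalue gap of its estimate of $T$, using Lem. 1(2). As in the proof of Thm. 3(2), it obtains the unit signatures up to sign and order, with entrywise error $\zeta=Q_0^{-C'}$. For any constant $C'$, this has polynomial cost and fails with probability at most $\delta/4$.

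Let $\bar M$ be $M$ with its columns scaled in the same way. For the analysis, we name column positions by their vertices. A *copy of $u$* is a vector within $\zeta$, entrywise, of $\beta\bar M_{u,:}$, where $1\lesssim|\beta|\lesssim1$.

The learner stores the $p$ estimated observed rows and applies the following rule until no new row arises. The threshold $t_0$ is a sufficiently small fixed power of $1/Q_0$, chosen before $C'$.

> Suppose stored rows $x,x'$ and positions $i\ne k$ satisfy $|x_i|,|x'_k|\ge t_0$ and $|x_k|,|x_i'|\le\zeta$. Suppose also that, with positions $i,k$ deleted, both rows have norm at least $t_0$ and their sine is at most $\sqrt\zeta$. Then store $x$ with entry $i$ set to zero.

We first show that every stored row is a copy. Call a quantity *small* if its modulus is $\lesssim\sqrt\zeta$. Suppose the rule applies to copies of $u$ and $w$. Then $M_{uk}$ and $M_{wi}$ are small while $M_{ui}$ and $M_{wk}$ are not. So $u\ne w$, $k\ne u$ and $i\ne w$. Moreover, up to a small error,

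$$M_{u,:}-\lambda M_{w,:}=\alpha e_i^\top+\alpha'e_k^\top,\qquad|\alpha|,|\alpha'|\gtrsim1 .$$

Multiplying by $B$ shows that $\alpha B_{i,:}+\alpha'B_{k,:}$ is small outside $\{u,w\}$. By the lower bounds on entries and minors, rows $i$ and $k$ of $B$ have the same support outside $\{u,w\}$, and it has at most one element.

If $i\ne u$, this support is $\{i\}$. That forces $k=w$ and an edge $i\to w$, contradicting the smallness of $M_{wi}$. Thus $i=u$, and likewise $k=w$. There is no edge between $u$ and $w$, because $M_{uw}$ and $M_{wu}$ are small. The norm condition shows that $u$ has a parent, so it has exactly one, say $v$.

Since $M_{u,:}=a_{uv}M_{v,:}+e_u^\top$, the new row is a copy of $v$. Errors do not accumulate, because every stored row is an estimated observed row $o$ with some entries zeroed. Its factor is $\beta=M_{ov}$, whose modulus is at most $K$ and is $\gtrsim1$ by the norm condition. The row is determined by $(o,v)$, so at most $2p^2$ rows are stored. On any input, the learner aborts if it exceeds its polynomial budget.

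Next, every vertex acquires a copy. For suitable $t_0$, the rule applies to copies of any two pure children of the same latent vertex whose factors have modulus at least $1/K$. By bottom-up induction, each latent vertex acquires a copy whose factor is the product along its strongest pure path. That product has modulus at least $1/K$ by Asmp. 2.

Copies of the same vertex have sine $\lesssim\zeta$. Copies of different vertices have sine $\gtrsim1$, since $\|M\|,\|B\|\lesssim1$. Keep one copy per vertex, including the labeled observed rows, and invert the resulting matrix. Thresholding at $\sqrt\zeta$ yields the support of $B$ up to permutations of rows and columns. A triangular pattern with nonzero diagonal has a unique perfect matching, which locates the diagonal and determines $\mathcal G$. □

**Proof of Theorem 6.** All noises are logistic, with independent scales uniform on $[1,2]$. Their sixth cumulants then have bounded densities and are bounded away from zero. Shifting such a noise by $t$ has Kullback–Leibler cost at most $t^2/4$. By Pinsker's inequality, changing a weight out of a root by $t$ changes the law of $N$ samples by $O(\sqrt N|t|)$ in total variation.

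*Part 1.* Join the two variables by an edge with weight uniform on $[-1,1]$. With probability $\Omega(N^{-1/2})$, the sample law is within $1/4$ of that of the empty graph with the same scales. Hence $\delta=\Omega(N^{-1/2})$.

*The prior $\Pi_k$.* Draw the following weights independently:

- $\alpha_i$ on $L_i\to P_i$ and $\beta_i$ on $L_i\to Y$, uniformly on $[1,2]$;
- $h_i$ on $H\to P_i$, with density $q(x)\propto(1+|x|)^{-6}$;
- $h$ on $H\to Y$, uniformly on $[-\sqrt k,\sqrt k]$.

*The competing graphs.* For $R\subseteq\{1,\dots,k\}$, form $\mathcal G_R$ by deleting $H\to Y$ and, for each $i\in R$, replacing $H\to P_i$ by $H\to L_i$ with weight $g_i=h_i/\alpha_i$. Its observed law is that of $\mathcal G_k$ with $h$ replaced by

$$h_R=\sum_{i\in R}d_i,\qquad d_i=h_i\beta_i/\alpha_i .$$

The joint density of $(\alpha_i,g_i)$ is $\alpha q(\alpha g)$. It is bounded, and for fixed $g$ it varies by at most a factor $2^7$ over $\alpha\in[1,2]$. So the induced prior on $\mathcal G_R$ is $\rho$-smooth for an absolute $\rho$. With probability $1-o(1)$, all $|h_i|$ lie in $[k^{-2},k]$. On that event, all these models are $k^3$-bounded.

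The observed law determines the signature lines when the sources are non-Gaussian and the signatures are pairwise nonparallel (Eriksson & Koivunen, 2004). Here their supports identify the corresponding vertices. A model on $\mathcal G_k$ with $h\ne h_R$ therefore cannot arise from $\mathcal G_R$, so the two graphs are not equivalent.

*The subset sums are evenly spread.* Since $d_1$ has a density and finite variance $s^2$, there is $c_1>0$ with

$$\mathbb E\prod_i|\cos(td_i/2)|\le\big(\mathbb E\cos^2(td_1/2)\big)^{k/2}\le e^{-c_1k\min(t^2,1)}.\tag{7}$$

Put $\xi=e^{-c_1k/2}$. Given the $d_i$, let $f$ be the density of $h_R+\xi Z$, where $R$ is a uniform random subset and $Z$ is standard normal. Let $f_0$ be the normal density with mean $\bar d=\frac12\sum_id_i$ and variance $s^2k/4$. Fourier inversion gives

$$\sqrt k\,\|f-f_0\|_\infty\le\int\Big|e^{-\xi^2u^2/(2k)}\prod_i\cos\frac{ud_i}{2\sqrt k}-e^{-s^2u^2/8}\Big|\,du .$$

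For fixed $u$, the integrand tends to zero in probability, since $\sum_i d_i^2/k\to s^2$ and $\max_id_i^2/k\to0$. On $|u|\le\sqrt k$, Eq. (7) gives an integrable bound on its expectation. The remaining range contributes $O(\sqrt k\,e^{-c_1k}/\xi)+o(1)=o(1)$ in expectation. So the integral tends to zero in mean.

Chebyshev's inequality gives $|\bar d|\le5s\sqrt k$ with probability at least $0.99$. For some absolute $c_2>0$, with probability at least $0.98$,

$$f\ge c_2/\sqrt k\quad\text{on }[-\sqrt k,\sqrt k].\tag{8}$$

*Part 2.* Under Eq. (8), some $R$ has $|h-h_R|\le k\xi$, since otherwise $f(h)\le e^{-k^2/2}/\xi$. The two observed laws, and the two cumulant matrices, are then within $k^{O(1)}\xi$.

It remains to bound the margin of $\mathcal G_R$ when all $|h_i|\in[k^{-2},k]$.

- The tensor squares form a triangular system on the entries $(H,H)$, $(P_i,Y)$, $(P_i,P_i)$ and $(Y,Y)$, with pivots at least $k^{-O(1)}$.
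- For $j\ne H$, $F_j$ consists of coordinate vectors. Every signature outside the family of $j$ has a further coordinate of modulus at least $1$.
- The list $F_H$ is diagonal on the rows $H,P_1,\dots,P_k$, with diagonal entries bounded below. It spans the hyperplane normal to $e_Y-\sum_{i\in R}(\beta_i/\alpha_i)e_{P_i}$. Every signature outside the family of $H$ has inner product of modulus at least $1/2$ with this vector.

These facts give admissibility and (T2) with tolerance $k^{-O(1)}$. The same bound holds for (T3), since all weights have modulus between $k^{-2}/2$ and $k$.

*Part 3.* Let $\phi(h)$ be the probability of a declaration given all parameters. For each fixed $R$, a declaration under $\mathcal G_R$ is false, so $\mathbb E\phi(h_R)\le\delta+o(1)$. With $N$ samples, Eq. (8) gives

$$\mathbb E\phi(h)\le0.02+\frac1{2c_2}\mathbb E\phi(h_R+\xi Z)\le0.02+\frac1{2c_2}\Big(\delta+o(1)+O(\sqrt N\xi)\Big).$$

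For $N\le e^{c_1k/2}$, the last term tends to zero, which proves the claim. □
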